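# Controllability and the Existence of a Value in Two-Player Zero-Sum Hybrid Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give conditions on the data of a two-player zero-sum hybrid game under which it has a value. The cost is nonnegative and undiscounted. Its terminal part is a Borel function of the sequence of modes and of the limit superior of a function of the state. Jumps are forced on an arbitrary closed set and must land outside the jump and terminal sets, so grazing and Zeno solutions are allowed. The flows satisfy Isaacs' condition, and all inputs range over compact sets, except possibly one actuator of the minimizer. This actuator must make the flows controllable in a robust sense, as it does for controllable linear systems and strict-feedback systems. Strategies depend on the history and randomize only at jumps.

If the actuator saturates, the value exists, from each state in the flow region, for all but countably many saturation levels. If the actuator is unconstrained and quadratically penalized, the terminal cost is the limit superior itself, and the upper value is locally bounded, then the value exists everywhere. In the flow region it is then a continuous viscosity solution of the Hamilton–Jacobi–Bellman–Isaacs equation. For linear flows, Kalman's rank condition is necessary and sufficient for these conclusions to hold for all admissible choices of the remaining data.

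## 1 Introduction

### 1.1 Background

A zero-sum game has a value when the least cost that the minimizer can guarantee equals the largest cost that the maximizer can guarantee. For differential games with a finite horizon and a continuous cost, Isaacs' condition ensures this [4,5]. Games with a target or a semicontinuous terminal cost are covered when the objectives are understood up to arbitrarily small errors [4,6,7].

Hybrid dynamics [2] do not tolerate small errors. A solution that grazes the jump set jumps, while a nearby solution does not. Existence results such as [8] therefore assume transversality at the jump set, a positive distance between that set and the destinations of jumps, and a discounted cost.

Leudo and Sanfelice [1] formulate hybrid games without these restrictions. Their cost adds undiscounted flow and jump costs to the limit superior of a terminal cost. They prove a verification theorem: a smooth solution $V$ of the hybrid Hamilton–Jacobi–Bellman–Isaacs (HJBI) equations, whose limit superior matches that of the terminal cost along solutions, yields a saddle point. They ask for conditions on the data, not involving $V$, that guarantee a solution, and suggest regularity conditions like those for optimal control in [3]. They also leave mixed strategies open.

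### 1.2 Contribution and Applications

We show that regularity does not give a value, and that controllability of the flows does. Our standing assumptions are nonnegative costs, Isaacs' condition along flows, compact sets for all inputs except one actuator, and forced jumps that land in the flow region.

- For a saturated actuator that makes the flows controllable, Theorem 4.1 gives a mixed value for all but countably many saturation levels. It needs no transversality, dwell time, discounting, or Isaacs condition at jumps.
- For an unconstrained, quadratically penalized actuator with the same property and the cost of [1], Theorem 4.2 gives a value at every state, provided the upper value is locally bounded. The value satisfies the HJBI equations, in the viscosity sense along flows and in mixed strategies at jumps.
- When one player acts at each jump, Corollary 5.1 shows that games of kind with Borel objectives, such as convergence to a set, have a pure winner at every finite saturation level but at most one.
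- Section 6 shows that neither controllability nor the exceptional levels can be omitted.

To our knowledge, Theorem 4.1 and Corollary 5.1 are new even for games without jumps.

### 1.3 Notation

The set $\mathbb N$ contains $0$, $a\wedge b:=\min\{a,b\}$, and $(a)_+:=\max\{a,0\}$. States are $x=(z,\tau,m)\in\mathcal X:=\mathbb R^n\times\mathbb R\times Q$, where $\tau$ is a timer and $Q$ is a countable discrete set of modes. The open ball $\mathbb B(y,r)$ and its closure $\overline{\mathbb B}(y,r)$ are taken within the mode of $y$. The *energy* of a signal $w$ on an interval is $\int|w|^2dt$.

## 2 Preliminaries

### 2.1 Hybrid Systems with Inputs

Let the jump set $D\subset\mathcal X$ and the terminal set $X\subset\mathcal X$ be closed, possibly empty. The flow region is $\Omega:=\mathcal X\setminus(D\cup X)$. We consider

$$
\mathcal H\ \begin{cases}\dot z=f(x,u,v)+g(x)w,\quad \dot\tau=1,\quad \dot m=0, & x\in\Omega,\\ x^+=G(x,u_{D1},u_{D2}), & x\in D\setminus X.\end{cases}\tag{1}
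$$

Player $P_1$ selects $u\in U_{C1}$, $u_{D1}\in U_{D1}$, and the actuator input $w\in\mathbb R^{n_w}$ with $|w|\le\rho$, where $\rho\in(0,\infty]$. Player $P_2$ selects $v\in U_{C2}$ and $u_{D2}\in U_{D2}$.

**Assumption 2.1** (Data).

1. The sets $U_{C1},U_{C2},U_{D1},U_{D2}$ are nonempty compact subsets of Euclidean spaces.
2. The maps $f$ and $g$ are defined for all $x\in\mathcal X$, continuous, and Lipschitz in $z$ on compact sets. In each mode and on each bounded range of $\tau$, $|f|+|g|\le C(1+|z|)$ for some $C$.
3. The map $G$ is continuous and takes values in $\Omega$.

A *signal* is a measurable flow input on $[0,\infty)$ that respects the constraints, with $w$ locally square integrable. A *flow* is a solution of the differential equation in (1), disregarding $D$ and $X$.

**Definition 2.2** (Solution to $\mathcal H$). A *phase* is a flow from a point of $\Omega$, stopped when it first meets $D\cup X$, if it ever does. A solution is a succession of phases and jumps: it stops in $X$, and in $D\setminus X$ it jumps and starts a new phase.

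Every solution thus reaches $X$ or is complete in the sense of [2]. Zeno solutions count as complete.

### 2.2 Controllability of the Flows

Our structural condition says that a small state error can be removed by a small causal correction of $w$, whatever the other inputs are.

**Assumption 2.3** (Controllability). For all $y\in\Omega$ and $h,\theta,\beta>0$, there is a neighborhood $N$ of $y$ with the following property. For all $x,x'\in N$ with the same timer value, there is a nonanticipative map $(u,w,v)\mapsto\Delta w$, defined for inputs on $[0,h]$ in which $w$ has energy at most $\beta$, such that

1. $|\Delta w|\le\theta(1+|w|)$ almost everywhere;
2. the flow from $x$ under $(u,w+\Delta w,v)$ and the flow from $x'$ under $(u,w,v)$ coincide at time $h$.

**Proposition 2.4** (Structural conditions). *Under Assumption 2.1, Assumption 2.3 holds if, in each mode, the flow has one of the following forms.*

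1. *$\dot z=Az+Bw+f_0(\tau,u,v)$ with $(A,B)$ controllable.*
2. *$z=(z_1,\dots,z_r)$ with blocks of equal size,*
$$\dot z_i=z_{i+1}+f_i(z_1,\dots,z_i,\tau,u,v)\ \ (i<r),\qquad \dot z_r=f_r(x,u,v)+g_r(x)w,$$
*and $g_r(x)$ has full row rank for every $x$.*

The proof is in the Appendix. Item 2 includes fully actuated mechanical systems ($r=2$) and any $f$ combined with $g=I$ ($r=1$).

### 2.3 Borel Determinacy

**Theorem 2.5** (Martin [10]; see [11, Theorem 20.5]). *Let players I and II alternately choose elements of an arbitrary set, with perfect information and with a legal move available at every position. If the set of infinite plays won by I is Borel for the product of discrete topologies, then one player has a winning strategy.*

## 3 Two-player Zero-sum Hybrid Games

### 3.1 Game Formulation

For a solution $\phi$, let $\mathbf m$ be the finite or infinite sequence of the modes of its phases. Let $q_\infty$ be the value of $q$ at the final point if $\phi$ reaches $X$, and $\limsup_{t+j\to\infty}q(\phi(t,j))$ otherwise. The cost, which $P_1$ minimizes, is

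$$
\mathcal J:=\sum_{\text{phases}}\int L_C\,dt+\sum_{\text{jumps}}L_D(x,u_{D1},u_{D2})+\Psi(q_\infty,\mathbf m),\qquad L_C:=\ell(x,u,v)+w^\top Rw.\tag{2}
$$

The cost in [1] corresponds to $\Psi(s,\mathbf m)=s$. The integral of $L_C$ along a flow is called its *running cost*.

**Assumption 3.1** (Costs). The functions $\ell,L_D,q$ are continuous and nonnegative, $\ell$ is Lipschitz in $z$ on compact sets, $R\succeq0$, and $\Psi$ is Borel with values in $[0,\infty]$. For all $x\in\mathcal X$ and $p\in\mathbb R^n$,

$$
\min_u\max_v\{\ell+\langle p,f\rangle\}=\max_v\min_u\{\ell+\langle p,f\rangle\}.\tag{3}
$$

**Definition 3.2** (Strategies and replies). A *rule* for a phase holds the player's input constant on consecutive intervals. The input value and the positive, possibly infinite, length of each interval depend on the inputs that both players applied before it. We require the following against every signal of the opponent: if the intervals accumulate at a finite time $t$, and the phase has not ended earlier, then $w$ has finite energy on $[0,t]$ and the phase ends at $t$.

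A *strategy* $\kappa_i$ of $P_i$ assigns a rule to each history ending at the start of a phase, and a finitely supported probability on $U_{Di}$ to each history ending at a jump. The two draws at a jump are independent and are observed afterwards. A *reply* is defined likewise, with signals in place of rules.

A strategy and an opposing reply generate a finitely branching tree of draws. The cost is a Borel function of the branch, so $\mathbb E\mathcal J$ is defined without measurability conditions on the strategies.

### 3.2 Equilibrium Solution Concept

**Definition 3.3** (Value). The upper and lower values at $\xi$ are

$$
\mathcal J^+_\rho(\xi):=\inf_{\kappa_1}\ \sup_{\text{replies of }P_2}\mathbb E\mathcal J,\qquad 
\mathcal J^-_\rho(\xi):=\sup_{\kappa_2}\ \inf_{\text{replies of }P_1}\mathbb E\mathcal J .
$$

The game *has a value* at $\xi$ if they coincide in $[0,\infty]$.

Two rules determine a unique phase, by induction over their merged sampling instants. Indeed, suppose these instants accumulate. If those of $P_1$ do, the requirement on its rule ends the phase there. Otherwise $w$ is bounded, and the requirement on the rule of $P_2$ applies. Hence each of two strategies acts as a reply to the other, and $\mathcal J^-_\rho\le\mathcal J^+_\rho$.

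If the value exists and is finite, then for every $\varepsilon>0$ the players have an $\varepsilon$-saddle point: a pair of strategies from which no unilateral deviation gains more than $\varepsilon$.

### 3.3 Problem Statement

*Problem $(\diamond)$:* Give conditions on the data of (1) and (2) under which $\mathcal J^-_\rho(\xi)=\mathcal J^+_\rho(\xi)$.

**Remark 3.4** (Relation to [1]). Here the jump set does not depend on the inputs, and jumps have priority over flows. Solutions that miss $X$ are charged through (2) and are not discarded. Strategies may use the history and may randomize at jumps, whereas [1] considers pure static feedback.

## 4 Existence of a Value for Two-player Zero-sum Hybrid Games

**Theorem 4.1** (Saturated actuator). *Under Assumptions 2.1, 2.3, and 3.1, the following hold.*

1. *If $0<\rho<\rho'<\infty$, then $\mathcal J^+_{\rho'}\le\mathcal J^-_\rho$ on $\Omega$.*
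2. *For each $\xi\in\Omega$, the game has a value at $\xi$ for all but countably many $\rho\in(0,\infty)$.*
3. *For all but countably many $\rho\in(0,\infty)$, there is a dense $G_\delta$ subset of $\Omega$, of full Lebesgue measure, at whose points the game has a value and $\mathcal J^\pm_\rho$ are continuous.*

**Theorem 4.2** (Unconstrained actuator and HJBI equations). *Under the same assumptions, let $\rho=\infty$, $R\succ0$, and $\Psi(s,\mathbf m)=s$. Suppose $\mathcal J^+_\infty$ is locally bounded on $\Omega$. Then the game has a value $V$ at every state, and $V$ is continuous on $\Omega$. In the viscosity sense,*

$$
\partial_\tau V+\min_{u,w}\max_v\{L_C+\langle\nabla_zV,f+gw\rangle\}=0\quad\text{on }\Omega.\tag{4}
$$

*With $\mu_i$ ranging over the probabilities on $U_{Di}$,*

$$
V=\min_{\mu_1}\max_{\mu_2}\iint(L_D+V\circ G)\,d\mu_1d\mu_2\quad\text{on }D\setminus X.\tag{5}
$$

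### 4.1 Proof of Theorems 4.1 and 4.2

We treat two cases together:

- **(S)** $0<\rho<\rho'<\infty$;
- **(U)** $\rho=\rho'=\infty$, under the hypotheses of Theorem 4.2.

Throughout, the rules constructed for $P_1$ obey the bound $\rho'$, while those constructed for $P_2$ are tested against the bound $\rho$. Both theorems follow from the next result.

**Proposition 4.3** (Comparison of the guarantees). *In cases (S) and (U), for all $\xi\in\Omega$ and $\varepsilon>0$ there is a neighborhood $N$ of $\xi$ such that*
$$\sup_N\mathcal J^+_{\rho'}\le\inf_N\mathcal J^-_\rho+16\varepsilon.$$

The proof has four steps.

a) On a short interval, controllability lets one of the players achieve its goal from a whole neighborhood.

b) Concatenating intervals that accumulate at $D\cup X$ gives the same alternative for a phase, with no error in its end point.

c) A phase and the following jump are described by one of countably many records.

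d) Martin's argument for Blackwell games [12] is adapted to these records.

#### Step a) One round

Let $b:=\infty$ and $\beta:=\rho^2$ in case (S). In case (U), let $b\in(0,\infty)$ be a parameter and $\beta:=b/\lambda_{\min}(R)$. In both cases, a flow of duration at most one, with $|w|\le\rho$ and running cost at most $b$, has energy at most $\beta$.

Take $y\in\Omega$ and $r\in(0,1]$ with $K:=\overline{\mathbb B}(y,r)\subset\Omega$. Let $M$ be one plus the maximum of $|f|+|g|$ over $\overline{\mathbb B}(y,1)$ and all $u,v$. Define $h>0$ by

$$
\tfrac h2+M\Big(2h+\sqrt{2h(2+8\beta)}\Big)=\tfrac r4 .\tag{6}
$$

A *round* is a flow that starts in $\mathbb B(y,h/2)$ and ends when the timer reads $\tau(y)+h$. Its duration lies between $h/2$ and $3h/2<1$. By (6), a round of energy at most $2+8\beta$ stays within $r/4$ of $y$.

**Lemma 4.4** (Alternative for a round). *For each $\eta>0$ there is an open ball $N\subset\mathbb B(y,h/2)$ centered at $y$ with the following property. For every finite open cover $(O_i)_{i\in I}$ of $K$ and every set of labels $S\subset I\times\eta\mathbb N$, at least one of these statements holds, with rules that sample finitely often.*

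1. *From each $x\in N$, $P_1$ can ensure that the round stays in $K$ and ends in $O_i$ with running cost at most $c+2\eta$, for some $(i,c)\in S$.*
2. *From each $x\in N$, $P_2$ can ensure that either the running cost exceeds $b$ before the round ends or leaves $K$, or the round stays in $K$ and ends in $O_i$ with running cost at least $c$, for some $(i,c)\notin S$.*

It is essential that $N$ does not depend on the cover.

**Proof.** All flows are parametrized by the timer.

*Choice of $N$.* Take $\theta\in(0,1]$, with $\theta(1+\rho)\le\rho'-\rho$ in case (S). Let $N'$ be given by Assumption 2.3 for $(y,h/2,\theta,\beta)$. Choose $N$ so small that every flow from $N$, of energy at most $\beta$ and duration at most $\operatorname{diam}N$, stays in $N'\cap\mathbb B(y,\theta)$.

Let $x,x'\in N$ and $\tau^*:=\max\{\tau(x),\tau(x')\}$. A *reference* is a round from $x'$ with inputs $(u,w,v)$, where $|w|\le\rho$ and the energy is at most $\beta$. Its *corrected path* starts at $x$ and uses $w=0$, with arbitrary $u,v$, until $\tau^*$. It then uses $(u,w+\Delta w,v)$, where $\Delta w$ comes from Assumption 2.3 for $h/2$ units of time and vanishes afterwards.

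The corrected path ends where the reference ends. It obeys the bound $\rho'$, and its energy is at most $2+8\beta$ because $|w+\Delta w|\le1+2|w|$. By Gronwall's inequality, the two paths are within $C\theta$ of each other after $\tau^*$. Hence the running cost of the corrected path exceeds that of the reference by at most $C'\theta$, where $C$ and $C'$ depend only on the data, $y$, and $\beta$. We fix $\theta$ with $C'\theta\le\eta/2$, and this fixes $N$.

*The guide.* Given the cover, choose $\lambda\in(0,\eta\wedge r]$ such that every open ball of radius $\lambda$ centered in $K$ lies in some $O_i$. The *guide* is obtained from the corrected path by setting its actuator input to zero wherever the norm of that input exceeds a number $\Lambda$.

In case (S), take $\Lambda=\rho'$, so that nothing changes. In case (U), the removed input has $L^1$ norm at most $(2+8\beta)/\Lambda$. By Gronwall's inequality, we can fix $\Lambda$ so that every guide is within $\lambda/4$ of its corrected path and costs at most $\lambda/4$ more.

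*The alternative.* Suppose item 2 fails at $x'\in N$, and let $x\in N$. Partition $[\tau(x'),\tau(y)+h]$ with mesh $\delta$, using $\tau^*$ as a partition point. Consider the following game from $x'$. On each interval, $P_2$ announces a constant $v$, and then $P_1$ chooses a signal $(u,w)$ with $|w|\le\rho$. Player $P_2$ wins if the conclusion of item 2 holds.

A winning strategy of $P_2$ would be a rule as in item 2, so none exists. The game has finitely many moves, so $P_1$ has a winning strategy. Each of its plays has running cost at most $b$ up to any exit from $K$. By (6) there is no such exit, and the play is a reference.

From $x$, player $P_1$ simulates such a reference and follows its guide by extremal shift [4]. Until $\tau^*$, it applies $w=0$ and a constant $u$, and feeds any constant $v$ to the reference. On this initial interval, the corrected path and the guide are the actual path.

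Let $(z,\gamma)$ and $(\tilde z,\tilde\gamma)$ be the states and running costs of the actual path and the guide. Put $p:=z-\tilde z$, $p_0:=(\gamma-\tilde\gamma)_+$, and

$$H(u,w,v):=\langle p,f+gw\rangle+p_0L_C,$$

evaluated at the actual state. The function $H$ has a saddle point $(u^*,w^*;v^*)$ with $w$ restricted to $|w|\le\Lambda$. This follows from (3), by scaling if $p_0>0$ and by continuity if $p_0=0$, since $w$ enters separately. At each partition point from $\tau^*$ on, $P_1$ applies $(u^*,w^*)$ and feeds $v^*$ to the reference. Because $\Delta w$ is nonanticipative, this determines the guide's inputs $(\tilde u,\tilde w,v^*)$ on the next interval.

At a partition point, $H(u^*,w^*,v)\le H(\tilde u,\tilde w,v^*)$ for all admissible values of $v,\tilde u,\tilde w$. Consequently, while the actual path is in $K$, the function $\mathcal E:=|p|^2+p_0^2$ satisfies

$$\dot{\mathcal E}\le C_1\mathcal E+\omega(\delta),\qquad\mathcal E(\tau^*)=0.$$

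The first term accounts for evaluating $H$ at the guide's state. The second accounts for the change of $H$ within one interval, and $\omega(\delta)\to0$ as $\delta\to0$. Both $C_1$ and $\omega$ depend only on the data, $K$, and $\Lambda$. We can therefore choose $\delta$ in advance so that $\sqrt{\mathcal E}\le\lambda/4$, which also keeps the actual path in $K$.

Let the reference end at $x_e$ with running cost $\gamma_e$. Choose $i$ with $\mathbb B(x_e,\lambda)\subset O_i$, and let $c:=\eta\lfloor\gamma_e/\eta\rfloor$. Since $P_1$ wins the simulated game, $(i,c)\in S$. The actual path ends within $\lambda/2$ of $x_e$, with running cost at most $\gamma_e+\eta\le c+2\eta$. Thus item 1 holds. ∎

#### Step b) One phase

Fix $\varepsilon>0$ and put $\varepsilon_j:=\varepsilon2^{-j}$. For each $j\in\mathbb N$, choose $r_j:\Omega\to(0,1]$, locally bounded away from zero, such that

$$
K_j(y):=\overline{\mathbb B}(y,r_j(y))\subset\Omega,\qquad \operatorname*{osc}_{K_j(y)}q\le\frac1{1+j+|\tau(y)|}.\tag{7}
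$$

Half the supremum of the admissible radii will do. The corresponding $h$ in (6) is also locally bounded away from zero.

Let $N^b_{jk}(y)$ be the ball of Lemma 4.4 for $r=r_j(y)$ and $\eta=\varepsilon_{j+k}$, shrunk to radius at most $2^{-k}$. Choose a finite set $Y^b_{jk}(y)\subset K_j(y)$ such that the balls $N^b_{j,k+1}(y')$, $y'\in Y^b_{jk}(y)$, cover $K_j(y)$.

In case (S), put $b(y):=\infty$. In case (U), choose a finite $b(y)$ that exceeds $\mathcal J^+_\infty$ near $y$. Let $N_j(y):=N^{b(y)}_{j0}(y)$, shrunk in case (U) so that $\mathcal J^+_\infty<b(y)$ on it.

Fix $j$ and $y$, and let $b=b(y)$. A *chain* is a sequence $\zeta=(y_k,c_k)_{k\in\mathbb N}$ with

$$y_0=y,\qquad y_{k+1}\in Y^b_{jk}(y_k),\qquad c_k\in\varepsilon_{j+k}\mathbb N.$$

Chains carry the product of discrete topologies, and $c(\zeta):=\sum_kc_k$. A phase *follows* $\zeta$ if it is a concatenation of rounds, where round $k$ is associated with $y_k$, starts in $N^b_{jk}(y_k)$, and stays in $K_j(y_k)$.

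**Lemma 4.5** (Alternative for a phase). *Let $E$ be a Borel set of chains, all with $c(\zeta)<b$. At least one of these statements holds.*

1. *From each $x\in N_j(y)$, $P_1$ has a rule under which the phase follows some $\zeta\in E$ with running cost at most $c(\zeta)+4\varepsilon_j$.*
2. *From each $x\in N_j(y)$, $P_2$ has a rule under which the phase either has running cost above $b$, or follows some $\zeta\notin E$ with running cost at least $c(\zeta)$.*

**Proof.** Consider the following game. At stage $k$, player I names a set $S$ of labels $(y_{k+1},c_k)$ for which item 1 of Lemma 4.4 holds at $y_k$, and II picks an element of $S$. Player I wins if the resulting chain is in $E$. The set of all labels is legal, as the input $w=0$ shows, and the empty set is not. Theorem 2.5 applies.

If I has a winning strategy, $P_1$ uses Lemma 4.4 in each round to obtain a label in the named set, and treats this label as the move of II. The excess running cost is at most $\sum_k2\varepsilon_{j+k}=4\varepsilon_j$.

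Suppose II has a winning strategy. At a given position, let $T$ be the set of labels with which this strategy answers some legal move. The complement of $T$ is not legal, since the answer to it would lie both inside and outside $T$. By Lemma 4.4, $P_2$ can obtain a label in $T$ or a running cost above $b$. In the first case, it selects a legal move that II answers with this label, and continues from the resulting position. In the second case, it holds a constant input after the round.

It remains to check that infinitely many rounds exhaust the phase. Suppose they accumulate at a finite time $t$. Then $w$ has finite energy on $[0,t]$. This is immediate when $w$ is bounded or is an opposing signal, and for the rule of $P_1$ in case (U) it follows from $c(\zeta)<b$ and $R\succ0$. By linear growth, the state converges to some $x_\infty$, and then $y_k\to x_\infty$. If $x_\infty\in\Omega$, the durations of the rounds would be bounded away from zero, which is impossible. Hence $x_\infty\in D\cup X$ and the phase ends at $t$. ∎

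If a phase following $\zeta$ is finite, its end point is exactly $\lim_ky_k$. If it is infinite, $\tau(y_k)\to\infty$. By (7),

$$
\Big|\sup_{\text{phase}}q-\sup_kq(y_k)\Big|\le\frac1{1+j},\qquad q_\infty=\limsup_kq(y_k)\ \text{ if the phase is the last one}.\tag{8}
$$

We use the first relation only for finite phases.

#### Step c) Records

For $x\in D\setminus X$, the compact set $G(x,U_{D1},U_{D2})\subset\Omega$ is covered by finitely many balls $N_{j+1}(y')$. By continuity and compactness, there are a relative neighborhood $P$ of $x$ and finite partitions of $U_{D1}$ and $U_{D2}$ with the following property. To each pair of cells $(\alpha_1,\alpha_2)$ correspond $y'\in\Omega$ and $d\ge0$ such that

$$
G\in N_{j+1}(y'),\qquad d\le L_D\le d+\varepsilon_j\qquad\text{on }P\times\alpha_1\times\alpha_2.\tag{9}
$$

Taking a countable subcover and making it disjoint, we obtain a countable Borel partition $\mathcal P_j$ of $D\setminus X$ whose members satisfy (9).

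We define a tree recursively. A *node* of depth $j$ carries a point $y\in\Omega$ and modes $(m_0,\dots,m_j)$, the last being that of $y$. The root carries $\xi$. Let $\lfloor\cdot\rfloor_j$ denote rounding down to $\varepsilon_j\mathbb N\cup\{\infty\}$. At such a node, the *summary* of a chain $\zeta$ is

- the symbol $\mathsf{cap}$, with amount $b(y)$, if $c(\zeta)\ge b(y)$;
- the triple $(P,\lfloor c(\zeta)\rfloor_j,\lfloor\sup_kq(y_k)\rfloor_j)$, if $c(\zeta)<b(y)$ and $y_k$ converges to a point of $P\in\mathcal P_j$;
- the symbol $\mathsf{end}$, together with the amount $\lfloor c(\zeta)+\Psi(\limsup_kq(y_k),(m_0,\dots,m_j))\rfloor_j$, otherwise.

The summary is a Borel function of $\zeta$ with countable range. The first and third kinds are *terminal records*. A triple, together with a pair of cells, is a *jump record*. It leads to a node carrying the point $y'$ of (9).

Write $c^j$ and $s^j$ for the two numbers in the jump record at depth $j$, and $d^j$ for the number in (9). For an infinite sequence of records, define

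$$\hat{\mathcal J}:=\sum_j(c^j+d^j)+\Psi\big(\limsup_js^j,(m_j)_j\big).$$

For a finite sequence, the last term is replaced by the amount of the terminal record. The function $\hat{\mathcal J}$ is Borel.

Let $\Sigma$ be a set of summaries at a node.

- $P_1$ *forces* $\Sigma$ if $\mathsf{cap}\in\Sigma$, or if item 1 of Lemma 4.5 holds for the set of chains with summary in $\Sigma$.
- $P_2$ *forces* $\Sigma$ if $\mathsf{cap}\in\Sigma$ and item 2 holds for the set of chains with summary outside $\Sigma$. A phase with running cost above $b(y)$ is given the summary $\mathsf{cap}$.

By Lemma 4.5,

$$
\text{for every }\Sigma,\ \text{ either }P_1\text{ forces }\Sigma\ \text{ or }\ P_2\text{ forces its complement}.\tag{10}
$$

When $P_1$ forces a set containing $\mathsf{cap}$, the record is declared to be $\mathsf{cap}$. Player $P_1$ then switches to a strategy with expected remaining cost at most $b(y)$. In case (U), such a strategy exists because $\mathcal J^+_\infty<b(y)$ on $N_j(y)$ and $\Psi$ ignores the past. In case (S), any strategy will do.

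A player that forces a set at each node can keep a sequence of records. After each phase it selects a chain provided by Lemma 4.5, and after each jump it notes the cells of the two inputs. By (9), the state then lies in the ball of the next node. For an infinite sequence, (8) gives $\limsup_js^j=q_\infty$ exactly, and the modes agree too. Therefore

$$
\mathcal J\ge\hat{\mathcal J}\ \text{ for the records of }P_2,\qquad \mathcal J\le\hat{\mathcal J}+12\varepsilon\ \text{ for the records of }P_1.\tag{11}
$$

The second inequality uses an error of at most $6\varepsilon_j$ at depth $j$. After $\mathsf{cap}$, it holds in conditional expectation.

#### Step d) Proof of Proposition 4.3

Let $\pi$ map the records at a node to $[0,\infty]$. For a terminal summary $\sigma$, put $\operatorname{val}\pi(\sigma):=\pi(\sigma)$. For a triple $\sigma$, put

$$\operatorname{val}\pi(\sigma):=\min_\mu\max_{\alpha_2}\sum_{\alpha_1}\mu(\alpha_1)\,\pi(\sigma,\alpha_1,\alpha_2),$$

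where $\mu$ ranges over the probabilities on the cells and $0\cdot\infty=0$. Taking a limit point of minimizers for the truncations $\pi\wedge k$ shows that the minimum is attained and that

$$
\operatorname{val}(\pi\wedge k)(\sigma)\uparrow\operatorname{val}\pi(\sigma)\quad\text{as }k\to\infty.\tag{12}
$$

Fix $a\in(0,\infty)$ and consider the following game, which starts at the root with $a_0:=a$. At stage $j$, player I names a finite-valued $\pi$ such that $P_2$ forces $\{\sigma:\operatorname{val}\pi(\sigma)\ge a_j\}$. Player II picks a record $e$ with $\pi(e)>0$, and $a_{j+1}:=\pi(e)$. After a terminal record, the sequence $(a_j)$ stays constant. Player I wins if

$$\limsup_ja_j<\infty\qquad\text{and}\qquad\limsup_ja_j\le\hat{\mathcal J}.$$

The constant $\pi=a_j$ is legal by (10), and II can always pick $\mathsf{cap}$. By Theorem 2.5, one player has a winning strategy.

*Suppose I wins.* From any $x\in N_0(\xi)$, player $P_2$ forces the set associated with the function $\pi$ named by I. At a jump, it draws representatives of its cells according to an optimal probability for the matrix $\pi(\sigma,\cdot,\cdot)$. It treats the resulting record $e$ as the move of II. If $\pi(e)=0$, we set all later $a_j$ to zero. In that event, and after a terminal record, $P_2$ plays arbitrarily.

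Fix a reply of $P_1$, and let $\mathcal F_j$ be generated by the draws at the first $j$ jumps. By the minimax theorem, $\mathbb E[a_{j+1}\mid\mathcal F_j]\ge a_j$. On every branch of the tree of draws, $(a_j)$ is bounded and $\limsup_ja_j\le\mathcal J$, by (11).

The bound on $(a_j)$ need not be uniform, so we change measure. Define $Z_0:=a$ and

$$Z_{j+1}:=Z_j\,a_{j+1}/\mathbb E[a_{j+1}\mid\mathcal F_j],$$

with $Z_{j+1}:=0$ if $Z_j=0$. This is a martingale, and $0\le Z_j\le a_j$ by induction. Let $\tilde{\mathbb P}$ be the probability on branches with density $Z_j/a$ on $\mathcal F_j$. For all $k$ and $j$,

$$a\,\tilde{\mathbb P}\big(\sup_iZ_i\le k\big)\le\mathbb E\big[Z_j\mathbf 1_{\{\max_{i\le j}Z_i\le k\}}\big].$$

The integrand is at most $k$. By the reverse Fatou lemma, the left side is at most $\mathbb E[\limsup_jZ_j]\le\mathbb E\mathcal J$. Since $(Z_j)$ is bounded on every branch, letting $k\to\infty$ gives $a\le\mathbb E\mathcal J$. Thus $\mathcal J^-_\rho\ge a$ on $N_0(\xi)$.

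*Suppose II wins.* At a position consistent with its winning strategy, define

$$\pi_*(e):=\inf\{\pi(e):\pi\text{ is legal and II answers }\pi\text{ with }e\},\qquad\inf\emptyset:=\infty.$$

We claim that $P_1$ forces $\Sigma:=\{\sigma:\operatorname{val}\pi_*(\sigma)\le a_j+\varepsilon_j\}$. If not, $P_2$ forces the complement, by (10). For $\sigma\notin\Sigma$, use (12) to choose $k_\sigma$ with $\operatorname{val}(\pi_*\wedge k_\sigma)(\sigma)\ge a_j+\varepsilon_j$. Let $\pi:=((\pi_*\wedge k_\sigma)-\varepsilon_j)_+$ on the records with summary $\sigma\notin\Sigma$, and $\pi:=0$ elsewhere. This function is legal. The answer $e$ of II satisfies $\pi(e)>0$, hence $\pi(e)<\pi_*(e)$, which contradicts the definition of $\pi_*$.

From any $x\in N_0(\xi)$, player $P_1$ forces $\Sigma$ and, at a jump, uses a minimizing probability for $\pi_*(\sigma,\cdot,\cdot)$. The resulting record $e$ has $\pi_*(e)<\infty$. Player $P_1$ selects a legal $\pi$ that II answers with $e$ and that satisfies $\pi(e)\le\pi_*(e)+\varepsilon_j$. It then continues from the resulting position.

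Against any reply, $\mathbb E[a_{j+1}\mid\mathcal F_j]\le a_j+2\varepsilon_j$. Hence $a_j+4\varepsilon_j$ is a nonnegative supermartingale, and $a_j$ converges almost surely to a finite limit $a_\infty$ with $\mathbb Ea_\infty\le a+4\varepsilon$. Since II wins, $\hat{\mathcal J}<a_\infty$ almost surely. By (11), $\mathcal J^+_{\rho'}\le a+16\varepsilon$ on $N_0(\xi)$.

One of these two conclusions holds for every $a>0$, and $N_0(\xi)$ does not depend on $a$. This proves Proposition 4.3. ∎

**Proof of Theorem 4.1.** Let $\overline{\mathcal J}_\rho$ be the upper semicontinuous envelope of $\mathcal J^+_\rho$ on $\Omega$, and $\underline{\mathcal J}_\rho$ the lower semicontinuous envelope of $\mathcal J^-_\rho$. For $\rho<\rho'$, Proposition 4.3 gives

$$
\overline{\mathcal J}_{\rho'}\le\underline{\mathcal J}_\rho\le\mathcal J^-_\rho\le\mathcal J^+_\rho\le\overline{\mathcal J}_\rho.\tag{13}
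$$

Item 1 follows. The open intervals $(\mathcal J^-_\rho(\xi),\mathcal J^+_\rho(\xi))$ are pairwise disjoint as $\rho$ varies, so only countably many are nonempty. This is item 2.

For item 3, apply the same argument to the integrals of $\arctan\underline{\mathcal J}_\rho$ and $\arctan\overline{\mathcal J}_\rho$ against a probability equivalent to Lebesgue measure on $\Omega$. For all but countably many $\rho$, the two envelopes agree almost everywhere. The set where they agree is a $G_\delta$ by semicontinuity, and it is dense because it has full measure. At its points, (13) gives the value and the continuity. ∎

**Proof of Theorem 4.2.** In case (U), Proposition 4.3 shows that the value $V$ exists on $\Omega$ and is continuous there. On $X$, the value is $q$. For $x\in D\setminus X$, the kernel $L_D+V\circ G$ is continuous on $U_{D1}\times U_{D2}$. It has a mixed value, which each player can approach with finitely supported probabilities. Continuing after the jump with nearly optimal strategies proves that the value exists at $x$ and satisfies (5).

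To prove (4), let $\chi$ be a $C^1$ function with $\chi(x)=V(x)$ at some $x\in\Omega$, and put $\mathcal L:=L_C+\partial_\tau\chi+\langle\nabla_z\chi,f+gw\rangle$.

Suppose $V\le\chi$ near $x$ and $\min_{u,w}\max_v\mathcal L<0$ at $x$. For some $\delta>0$, a constant $(u,w)$ gives $\mathcal L\le-\delta$ near $x$ for all $v$. By holding it for a short time $t$ and then playing $\delta t/2$-optimally, $P_1$ guarantees $V(x)-\delta t/2$, a contradiction.

Suppose $V\ge\chi$ near $x$ and $\min_{u,w}\max_v\mathcal L>0$ at $x$. By (3) and $R\succ0$, a constant $v$ gives $\mathcal L\ge\delta>0$ for all $(u,w)$ on a small closed ball in $\Omega$ around $x$. Take $t$ so small that leaving this ball by time $t$ has running cost above $V(x)+1$. By holding $v$ for time $t$ and then playing $\delta t/2$-optimally, $P_2$ guarantees $V(x)+\min\{1,\delta t/2\}$, again a contradiction. ∎

## 5 Convergence and Games of Kind

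The proof above reproduces $q_\infty$ and $\mathbf m$ without error, so it also applies to qualitative objectives.

**Corollary 5.1** (Critical saturation level). *Let Assumptions 2.1, 2.3, and 3.1 hold. Suppose that, in each mode, $G$ depends on the jump input of at most one player. Let $W$ be a Borel set of pairs $(q_\infty,\mathbf m)$ and let $\xi\in\Omega$. There is $\rho^*\in[0,\infty]$ such that*

1. *for $\rho^*<\rho<\infty$, $P_1$ has a pure strategy under which every solution from $\xi$ satisfies $(q_\infty,\mathbf m)\in W$;*
2. *for $0<\rho<\rho^*$, $P_2$ has a pure strategy under which no solution from $\xi$ does.*

**Proof.** Let $\rho^*$ be the infimum of the finite levels at which $P_1$ has such a strategy. Item 1 is then immediate.

For item 2, take zero stage costs and let $\Psi$ be the indicator of the complement of $W$. Condition (3) persists for $\ell=0$, by scaling $p$. In (9), use the trivial partition for a player that does not act. Every matrix in Step d) then has one row or one column, so the strategies constructed there can be taken pure.

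Apply that step with $\rho<\rho'<\rho^*$, $a=1/2$, and $\varepsilon=1/64$. If II won, $P_1$ would guarantee $\mathcal J\le3/4$, hence $\mathcal J=0$, at the level $\rho'<\rho^*$. So I wins, and $P_2$ guarantees $\mathcal J\ge1/2$, that is, $\mathcal J=1$. ∎

Taking $q$ to be the distance from $z$ to a closed set $\mathcal A$, and $W=\{q_\infty=0\}$, gives an alternative for convergence to $\mathcal A$. Every $\omega$-regular condition on the sequence of modes is covered as well.

## 6 Applications

### 6.1 Linear flows and the rank condition

Let $\Phi(s)$ equal $0$ for $0<s<1/2$, $1$ for $s\in\{0,1/2\}$, and $2$ otherwise. Up to an additive constant, $\Phi(u_{D1}-u_{D2})$ on $[0,1]^2$ is the game of Sion and Wolfe [16]. Its lower and upper mixed values are $4/3$ and $10/7$.

**Theorem 6.1** (Necessity of controllability). *Given $(A,B)$, consider the games satisfying Assumptions 2.1 and 3.1 with flow $\dot z=Az+Bw+f_0(\tau,m,u,v)$. If $(A,B)$ is controllable, they all satisfy Assumption 2.3. Otherwise, for every $R\succeq0$, one of them has $\Psi(s,\mathbf m)=s$, a bounded upper value, and a state $\xi\in\Omega$ with*

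$$\mathcal J^+_\rho(\xi)-\mathcal J^-_\rho(\xi)\ge2/21\qquad\text{for every }\rho\in(0,\infty].$$

**Proof.** The first claim is Proposition 2.4. If $(A,B)$ is not controllable, there is a unit vector $p$ with $p^\top e^{-A\tau}B=0$ for all $\tau$. With $f_0=0$, the quantity $s(x):=p^\top e^{-A\tau}z$ is constant along flows. Take one mode, $\ell=L_D=0$, $U_{D1}=U_{D2}=[0,1]$, $\xi=(0,-2)$, and

$$D=\{\tau=-1\},\qquad G=\big((u_{D1}-u_{D2})p,\,0\big),$$
$$X=\{\tau=1,\ s\in\{0,\tfrac12\}\}\cup\{\tau=2,\ 0\le s\le\tfrac12\}\cup\{\tau\ge3\}.$$

Let $q$ be a continuous $[0,2]$-valued function of $\tau$ with $q(1)=1$, $q(2)=0$, and $q(3)=2$. The input $w=0$ shows that $\mathcal J^+_\rho\le2$. From $\xi$, there is exactly one jump and

$$\mathcal J=\int w^\top Rw\,dt+\Phi(u_{D1}-u_{D2}).$$

Hence $\mathcal J^-_\rho(\xi)\le4/3$ and $\mathcal J^+_\rho(\xi)\ge10/7$. ∎

**Example 6.2** (An exceptional level). Use the same $D,G,X,q,\xi$ with $n=1$, $p=1$, $s=z$, and $R=0$. Take the controllable flow $\dot z=w+v$ with $|v|\le1$ and $\rho=1$. Let $z_0$ be the state after the jump.

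By holding $v=-1$ if $z_0\le0$ and $v=1$ if $z_0\ge1/2$, player $P_2$ guarantees $\mathcal J\ge\Phi(z_0)$. Player $P_1$ can sample with period $1/16$, applying $w=1$ if $z\le1/4$ and $w=-1$ otherwise. This makes both $[0,1/2]$ and $(0,1/2)$ invariant, and guarantees $\mathcal J\le\Phi(z_0)$. So there is no value at $\rho=1$, and the exceptional set in item 2 of Theorem 4.1 can be nonempty.

**Example 6.3** (Analytic data without a value). Take $X=\emptyset$, $D=\{\tau=-1\}$, $\xi=(0,-2)$, zero stage costs, $\Psi(s,\mathbf m)=s$, and $\dot z_i=\sin\pi z_i$ for $i=1,2$. With $s:=u_{D1}-u_{D2}$ and $u_{Di}\in[0,1]$, let

$$z^+=(s,s-\tfrac12),\qquad\tau^+=0,\qquad q=1+\sin\tfrac{\pi z_1}2\,\sin\tfrac{\pi z_2}2.$$

After the single, transversal jump, each $z_i$ converges to its sign. Thus $\mathcal J=\Phi(s)$, and there is no value. If an actuator with $g=I$ is added, Theorem 4.1 restores the value for all but countably many $\rho>0$.

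### 6.2 Robust control with aperiodic jumps

The linear system in [1, Section 6.1] may jump at $\tau=T_1$ and must jump by $\tau=T_2$. Let $0<T_1<T_2$. To give this choice to $P_2$, force a jump at $T_1$. A binary component of $u_{D2}$ then either performs the reset or moves the state to a second mode whose jump set is $\{\tau=T_2\}$.

Suppose the disturbance and the jump inputs range over compact sets, and the flow is controllable by $P_1$. Then Theorem 4.1 applies to any cost satisfying Assumption 3.1, for instance the ultimate bound $\limsup|z|^2$. No Riccati solution compatible with both thresholds is needed.

### 6.3 An actuated bouncing ball

Consider $\dot z_1=z_2$ and $\dot z_2=-1+w+v$ with $v$ in a compact interval, $D=\{z_1=0,\ z_2\le0\}$, and $X=\{z=0\}$. At impacts, let $z_2^+=-(\lambda+u_{D1}+u_{D2})z_2$, where the factor in parentheses is positive on the compact input sets. Assumption 2.1 and item 2 of Proposition 2.4 hold. Theorem 4.1 therefore applies to any cost satisfying Assumption 3.1, although both players act at each impact and impacts may accumulate.

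## 7 Further Connections with the Literature

The closest existence result for hybrid games is that of Dharmatti and Ramaswamy [8]. It allows controlled jumps and characterizes the upper and lower values as unique viscosity solutions. It relies on the assumptions recalled in Section 1.1 and on an Isaacs-type condition that includes the jumps. Platzer [9] proves determinacy for differential hybrid games in which one designated player sees the other's current input. Here each player attains its guarantee without that advantage.

In discrete time, games with limit superior and general Borel payoffs are treated in [12–14], and unbounded payoffs in [15]. The auxiliary game of Step d) and the function $\pi_*$ are adapted from [12,14]. Those theorems do not apply directly, because each phase here already contains infinitely many moves. Replacing a block of moves by an announcement and a response goes back to work on long games [17].

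The guide and the extremal shift in Lemma 4.4 are due to Krasovskii and Subbotin [4]. In symbolic control, Tabuada [18] absorbs quantization errors by feedback, and Liu [19] places a discrete model between two perturbation levels of a system. The additional ingredient here is that one player's controllability removes the errors for both players, on neighborhoods independent of the next discretization. This lets the discretization become finer as the state approaches an arbitrary closed set.

## 8 Conclusion and Future Work

Under Assumptions 2.1 and 3.1, controllability of the flows gives a mixed value for all but countably many saturation levels. With an unconstrained, quadratically penalized actuator, the cost of [1], and a locally bounded upper value, it gives a value at every state. For linear flows, the rank condition cannot be weakened.

The proof is not constructive. It provides approximate saddle points with memory, and we do not claim exact or static ones, or uniqueness for (4)–(5). The results do not cover unbounded disturbances with indefinite costs, consecutive jumps, or systems actuated only at jumps. For the last class, it is natural to ask whether controllability of the return map can replace Assumption 2.3.

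## A Appendix

**Proof of Proposition 2.4.** Let $x'(\cdot)$ be the flow under $(u,w,v)$, let $x(\cdot)$ be the corrected flow, and put $e:=z-z'$.

For item 1, $\dot e=Ae+B\Delta w$. Let $W_h$ be the controllability Gramian on $[0,h]$. The input

$$\Delta w(t)=-B^\top e^{A^\top(h-t)}W_h^{-1}e^{Ah}e(0)$$

gives $e(h)=0$ and is bounded by a constant times $|e(0)|$.

For item 2, we use a standard high-gain construction. By linear growth and the energy bound, $x'(\cdot)$ stays in a fixed compact set when it starts near $y$. While $|e|\le1$, set

$$\Delta w=g_r(x)^\dagger\big[\nu-f_r(x,u,v)+f_r(x',u,v)-(g_r(x)-g_r(x'))w\big],$$

where $g_r^\dagger=g_r^\top(g_rg_r^\top)^{-1}$. Then

$$\dot e_i=e_{i+1}+O(|e_1|+\dots+|e_i|)\ \ (i<r),\qquad\dot e_r=\nu,\qquad|\Delta w|\le C(|\nu|+|e|)(1+|w|).$$

Choose a Hurwitz polynomial $s^r+k_rs^{r-1}+\dots+k_1$. For a gain $\lambda\ge1$, let $\nu=-\sum_ik_i\lambda^{r+1-i}e_i$. The variables $\bar e_i:=\lambda^{1-i}e_i$ satisfy $\dot{\bar e}=\lambda A_0\bar e+O(|\bar e|)$, where $A_0$ is Hurwitz and the remainder is uniform in $\lambda$. A quadratic Lyapunov function for $A_0$ gives constants $C,\mu>0$ and $\lambda_0\ge1$ such that, for $\lambda\ge\lambda_0$ and $t\ge t_0$,

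$$|e(t)|+|\nu(t)|\le C\lambda^r\exp(-\mu\lambda(t-t_0))\,|e(t_0)|.$$

Divide $[0,h)$ into consecutive intervals of lengths $2^{-l}h$, $l\ge1$, and use the gain $\lambda_l=4^l\lambda_0$ on interval $l$. On that interval,

$$|e|+|\nu|\le C\lambda_l^r\prod_{1\le i<l}\Big(C\lambda_i^r\exp(-\mu\lambda_0h2^i)\Big)\,|e(0)|.$$

The coefficient of $|e(0)|$ is bounded and tends to zero as $l\to\infty$. For small $|e(0)|$, it follows that $|e|\le1$ throughout, that $|\Delta w|\le\theta(1+|w|)$, and that $e(h)=0$. The correction is nonanticipative by construction. ∎
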